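# The No-U-Turn Sampler from a Cold Start: Sharp Mixing Bounds for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The No-U-Turn Sampler (NUTS) ends each Hamiltonian trajectory when the trajectory bends back. This rule is least understood during burn-in, when the chain may sit in a corner, on a steep wall, or far out in a tail. We determine how long burn-in can last on a $D$-dimensional log-concave target when the inverse mass matrix matches the covariance. Suppose the initial density is at most $M$ times the target density, let $\delta$ be the desired accuracy, and put $\Lambda=\log(M/\delta)$. For large $D$ and $\Lambda\le cD^{3/2}$, the original algorithm, with a polynomially small leapfrog step, mixes in $O(\Lambda+\Lambda^3/D^2)$ iterations, whatever the curvature of the target. A cold start therefore costs $O(D\log^3\kappa)$ iterations, where $\kappa$ is the largest curvature times the largest variance. We also construct targets on which the cubic term is attained in $\chi^2$ distance. The proof rests on a Hardy inequality for the local time scale of NUTS, derived from the slicing theorem.

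## 1. Introduction

Hamiltonian Monte Carlo (HMC) moves quickly through a posterior distribution if its trajectories have the right length. Hoffman and Gelman (2011) introduced NUTS so that users would not have to choose that length. They also suggested using an inverse mass matrix close to the posterior covariance. Much applied Bayesian computation now follows this recipe, with chains started far from stationarity.

A good covariance does not make a target look Gaussian. A smoothed uniform distribution on a polytope can have identity covariance, very stiff walls, and narrow corners. Walls and corners cause early U-turns. A stationary chain may seldom meet the worst of them, but a new chain can start there.

Existing theory says little about this situation. Durmus et al. (2023) give qualitative convergence results. Bou-Rabee and Oberdörster (2024), Oberdörster (2025), and Gruffaz et al. (2026) give mixing times for Gaussian targets. The closest earlier work is Balasubramanian (2026), which treats strongly log-concave targets with Lipschitz Hessian. It assumes a sign condition on the mean U-turn statistic, is aimed at warm starts, and gives iteration counts polynomial in the condition number. Iteration counts free of the condition number are known for randomized HMC (Lu and Wang, 2022; Mitra et al., 2026; Bou-Rabee, 2026), but there the mean trajectory length is supplied by the user.

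The main contribution of this paper is a sharp cold-start bound for NUTS on general log-concave targets, with no assumption about where U-turns occur. The number of iterations grows linearly in $\Lambda$ until $\Lambda$ reaches $D$, and as $\Lambda^3/D^2$ afterwards. The second regime is a real effect of the stopping rule. A log-concave target with nearly identity covariance can have a tail of probability $e^{-\Lambda}$ whose width is only $D/\Lambda$, and NUTS can be reduced to a random walk inside it.

## 2. The No-U-Turn Sampler

The target is $p=e^{-U}$ on $\mathbb R^D$, where $U$ is smooth and $0\preceq\nabla^2U\preceq\beta I$. Let $\Sigma$ be its covariance and $\sigma^2$ the smallest eigenvalue of $\Sigma$. Let $C_P$ be the smallest constant such that $\mathrm{Var}_pf\le C_P\,\mathbb E_p|\nabla f|^2$ for all smooth $f$. Put
$$R=C_P/\sigma^2\ge1,\qquad \kappa=\beta\|\Sigma\|_{\rm op}.$$
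The Cramér–Rao inequality gives $\beta\sigma^2\ge1$. The letters $c,C$ denote positive universal constants.

Using a mass matrix amounts to changing coordinates linearly, so we take it to be the identity. We call the target *whitened* if $\frac12I\preceq\Sigma\preceq2I$. A whitened target has $R\le C\log D$ (Klartag, 2023). By the recent proofs of the Kannan–Lovász–Simonovits conjecture it has $R\le C$ (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026). We use this fact only to specialize Theorem 1 to whitened targets. Whitening places no bound on $\kappa$.

Write $z=(\theta,r)$, $H(z)=U(\theta)+\frac12|r|^2+\frac D2\log2\pi$, and $\mu=e^{-H}$. A leapfrog step $\Phi_t$ of size $t$ maps $z$ to
$$\theta(t)=\theta+tr-\tfrac{t^2}2\nabla U(\theta),\qquad r(t)=r-\tfrac t2\big(\nabla U(\theta)+\nabla U(\theta(t))\big).$$
It preserves volume and has inverse $\Phi_{-t}$. For step size $\epsilon$, put $\Phi=\Phi_\epsilon$, $z_i=(\theta_i,r_i)=\Phi^iz$, and $r_{i+1/2}=(\theta_{i+1}-\theta_i)/\epsilon$.

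An iteration draws $r\sim\mathcal N(0,I)$ and a slice variable $u$ uniform on $(0,e^{-H(z)})$. It then doubles the trajectory at most $J$ times. Choosing the $J$ directions is equivalent to choosing a uniform offset $o$ modulo $2^J$. The offset divides $\mathbb Z$ into nested *blocks* $\{o+2^jn,\dots,o+2^j(n+1)-1\}$, for $0\le j\le J$.

A block is *clean* if none of its states triggers the stop for large energy error, and none of its sub-blocks $[i,k]$ satisfies
$$(\theta_k-\theta_i)\cdot r_i<0\quad\text{or}\quad(\theta_k-\theta_i)\cdot r_k<0.$$
Take the largest block containing $0$ whose two halves are clean, or $\{0\}$ if there is none. The candidates are the indices in this block that lie in the slice $\{u<e^{-H}\}$.

We treat both of Hoffman and Gelman's selection rules. Their Algorithm 2 picks a uniform candidate. Their Algorithm 3 moves, after each doubling, to a uniform candidate in the new half with probability $\min\{1,n'/n\}$, where $n$ and $n'$ count the old and new candidates. Let $P$ be the resulting kernel on $\theta$.

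Under either rule the transition probabilities between candidates are symmetric. For Algorithm 3, take the smallest block containing two distinct candidates, and let its halves hold $n$ and $n'$ candidates. The probability of either move is $1/\max\{n,n'\}$ times the probability of rejecting all later proposals.

The shift $\Psi(z,u,o)=(\Phi z,u,o-1)$ preserves Lebesgue measure times the uniform law of $o$. The extended state $\zeta=(z,u,o)$ of a stationary chain is distributed as this measure restricted to the slice. By the symmetry just noted, if $K$ is the selected index, then $(\zeta,\Psi^K\zeta)$ is an exchangeable pair. In particular, $P$ is reversible with respect to $p$.

## 3. Mixing Without a Warm Start

Fix $M\ge1$ and $0<\delta\le1/3$, and set
$$\Lambda=\log(M/\delta),\qquad A=\sqrt R\,(1+\Lambda/D).$$
We place the following conditions on the run, with $c_0$ a small universal constant.

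- **C.1:** $A^2\le c_0D$.
- **C.2:** $\epsilon\le c_0/(\beta\sigma A^2D)$.
- **C.3:** $2^J\epsilon\ge\sigma$.

For whitened targets, C.1 says that $D$ is large and $\Lambda\le cD^{3/2}$. C.2 keeps the integrator accurate in the tails. C.3 keeps the depth limit from interfering; $J$ may be arbitrarily large.

**Theorem 1.** *Assume C.1–C.3. For every initial distribution $\nu\le Mp$,*
$$\chi^2(\nu P^m\,\|\,p)\le\delta^2\qquad\text{whenever}\qquad m\ge CR\,\Lambda\,(1+\Lambda/D)^2 .$$

The total variation distance is then at most $\delta/2$.

To apply this to a cold start, take any point $\theta^0$ and let $\nu=\mathcal N(\theta^0,I/2\beta)$. Smoothness gives $|\nabla U|^2\le2\beta(U-\min U)$, and hence
$$U(\theta)-\min U\le2(U(\theta^0)-\min U)+\beta|\theta-\theta^0|^2.$$
The Gaussian entropy bound gives $\max p\ge(2\pi e\|\Sigma\|_{\rm op})^{-D/2}$. So we may take
$$\log M=\tfrac D2\log(2e\kappa)+2(U(\theta^0)-\min U).$$

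**Corollary.** *Suppose the target is whitened, $\log2\kappa\le c\sqrt D$, $U(\theta^0)-\min U\le D\log2\kappa$, and $\delta\ge e^{-D}$. Under C.2 and C.3, NUTS started from $\mathcal N(\theta^0,I/2\beta)$ reaches accuracy $\delta$ in $O(D\log^3 2\kappa)$ iterations.*

The proof has three parts. Section 3.1 defines a local time scale $T(\theta)$, and shows that smooth functions cannot concentrate where $T$ is small. Section 3.2 shows that a trajectory which bends before time $cT$ must pass through many atypical momenta. Section 3.3 combines the two statements. Appendix A lists the published facts F.1–F.6 that we use.

**Conventions.** Translate and rescale so that $p$ has mean zero and $\sigma=1$. Unmarked norms of functions are in $L^2(\mu)$, and $Z$ is an independent standard normal vector. Put $Q=CAD$ and
$$\Omega_j=\{z: H(z)-\min H\le jQ,\ |\theta|\le jQ\}.$$
By F.6 we can choose the constant in $Q$ so that $q:=\mu(\Omega_1^c)\le e^{-10(D+\Lambda)}$.

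A universal constant $\eta\le10^{-3}$ will be fixed in Lemma 4. Set $B=200/\eta^2$ and $\gamma=\eta/(4B+48)$. We choose $c_0$ last. Since C.1 forces $D\ge1/c_0$, we may assume that $D$ is large.

### 3.1 A Local Time Scale

Define the Moreau envelope and an associated level set by
$$U_t(\theta)=\min_y\Big\{U(y)+\frac{|y-\theta|^2}{2t^2}\Big\},\qquad K(\theta,t)=\{y:U(y)\le U_t(\theta)+BD\}.$$
For $0<t\le1$, call $(\theta,t)$ *roomy* if
$$\mathbb E\,\mathrm{dist}(\theta+tZ,K(\theta,t))\le\eta t\sqrt D.$$
Informally, a typical straight path of duration $t$ from $\theta$ ends near a point of comparable density. The local time scale is
$$T(\theta)=\sup\Big\{t-\frac{|\theta-\theta'|}{\eta\sqrt D}:(\theta',t)\text{ is roomy}\Big\}.$$
Clearly $T\le1$, $T$ is $1/(\eta\sqrt D)$-Lipschitz, and $T(\theta)\ge t$ if $(\theta,t)$ is roomy. We need two more properties.

First, suppose $U(\theta)-\min U\le3Q$ and $t=c/\sqrt{\beta Q}$. Then $U_t(\theta)\ge U(\theta)-1$, and $U\le U(\theta)+D$ on the ball of radius $2t\sqrt D$ about $\theta$. So $(\theta,t)$ is roomy. The same argument with a larger $Q$ shows that $T>0$ everywhere. By C.2,
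$$\gamma T/\epsilon\ \text{ exceeds any prescribed constant on }\Omega_3. \tag{1}$$

Second, put $\rho=T(\theta)/2$ and $K_\theta=\{y:U(y)\le U(\theta)+(B+1)D\}$. Then
$$\mathbb E\,\mathrm{dist}(\theta+\rho Z,K_\theta)\le2\eta\rho\sqrt D. \tag{2}$$
Indeed, there is a roomy pair $(\theta',t)$ with $t\ge\rho$ and $|\theta-\theta'|\le\eta t\sqrt D$. We have $U_t(\theta')\le U(\theta)+D$, so $K(\theta',t)\subset K_\theta$. This gives (2) with $t$ in place of $\rho$. Since $K_\theta$ is convex and contains $\theta$, the ratio $\mathrm{dist}(\theta+tZ,K_\theta)/t$ is nondecreasing in $t$, and (2) follows.

**Lemma 1.** *Let $w$ be Lipschitz and supported in $\{|\theta|\le3Q\}$, and let $t\le1/2$. If $\|w\|=1$ and $\|\nabla w\|\le1/(At)$, then $T\ge ct$ at some point where $w\ne0$.*

*Proof.* Let $X\sim w^2p$ and $X^*\sim p$ be independent, and write $h$ for differential entropy.

**Adding noise creates little entropy.** Put $X'=(1-t)X+tX^*$. The Wasserstein distance between the laws of $X$ and $X'$ is at most $CtAD$. The Fisher information of $X$ relative to $p$ is $4\|\nabla w\|^2\le4/(At)^2$. The HWI inequality F.2 therefore gives
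$$\mathbb EU(X)-h(X)\le\mathbb EU(X')-h(X')+CD.$$
By convexity and F.6, $\mathbb EU(X')\le\mathbb EU(X)+2D$. With $t'=t/(1-t)$, we obtain $h(X+t'X^*)\le h(X)+CD$.

The data processing inequality lets us replace $X^*$ by Gaussian noise:
$$h(X+tZ)\le h(X+t'X^*+t'Z)\le h(X+t'X^*)+h(X^*+Z)-h(X^*).$$
Since $\Sigma\succeq I$, the Gaussian entropy bound gives $h(X^*+Z)\le\frac12\log\det\Sigma+CD$. The slicing theorem F.1 gives $h(X^*)\ge\frac12\log\det\Sigma-CD$. Hence $h(X+tZ)\le h(X)+CD$.

**Denoising at a good scale.** For $\tau>0$, put $Y=X+\tau Z$ and $y=\mathbb E[X\mid Y]$. By F.3,
$$\int_0^t\tau^{-2}\,\mathbb E|Y-y|^2\,\frac{d\tau}\tau\le CD.$$
So some $\tau\in[e^{-C/\eta^2}t,\,t]$ satisfies
$$\mathbb E|Y-y|^2\le\eta^2\tau^2D/4. \tag{3}$$
Fix this $\tau$. We also have $\mathbb E|y-X|^2\le\tau^2D$, and $\mathbb EU(y)\le\mathbb EU(X)$ by Jensen's inequality.

**The denoised point lies in the level set.** Let $\theta-b(\theta)$ be the minimizer defining $U_\tau(\theta)$. Then $b=\tau^2\nabla U(\theta-b)$ and $0\preceq\nabla b\preceq I$. Convexity gives
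$$\frac{|b|^2}{2\tau^2}\le U-U_\tau\le\nabla U\cdot b-\frac{|b|^2}{2\tau^2}.$$
Integration by parts gives
$$\mathbb E[\nabla U\cdot b](X)=\mathbb E\,\mathrm{div}\,b(X)+2\!\int\! w\,b\cdot\nabla w\,dp\le D+2\tau^2\|\nabla w\|^2+\frac{\mathbb E|b(X)|^2}{2\tau^2}.$$
Thus $\mathbb E(U-U_\tau)(X)\le3D$ and $\mathbb E|b(X)|^2\le6\tau^2D$.

The random variable $U(y)-U_\tau(X)+|y-X|^2/(2\tau^2)$ is nonnegative and has mean at most $4D$. Hence $y\notin K(X,\tau)$ with probability at most $4/B$. On that event we use the point $X-b(X)\in K(X,\tau)$ instead of $y$. By (3) and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{dist}(Y,K(X,\tau))\le\Big(\frac\eta2+\frac{2(1+\sqrt6)}{\sqrt B}\Big)\tau\sqrt D\le\eta\tau\sqrt D.$$
So $(\theta,\tau)$ is roomy for some $\theta$ with $w(\theta)\neq0$. ∎

**Lemma 2 (Hardy inequality).** *For every smooth compactly supported $w$,*
$$\|\mathbb I[|\theta|\le2Q]\,w/T\|^2\le C\big(A^2\|\nabla w\|^2+\|w\|^2\big).$$

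*Proof.* Multiply $w$ by a cutoff with slope $1/Q\le1/A$. It then suffices to bound $\|w/T\|$ for Lipschitz $w$ supported in $\{|\theta|\le3Q\}$. This norm is finite, because $T$ is positive and continuous.

Let $\chi:\mathbb R\to[0,1]$ be a fixed Lipschitz function, equal to $1$ on $[1,2]$ and supported in $[\frac12,4]$. Put $\chi_j=\chi(2^jT)$. For all $j$ above a universal constant, the contrapositive of Lemma 1 gives
$$4^j\|\chi_jw\|^2\le CA^2\|\nabla(\chi_jw)\|^2\le CA^2\Big(\|\chi_j\nabla w\|^2+\frac{4^j}D\big\|\mathbb I[\tfrac12\le2^jT\le4]\,w\big\|^2\Big).$$
Sum over these $j$, and add the region where $T\ge c$:
$$\|w/T\|^2\le C\|w\|^2+CA^2\|\nabla w\|^2+C(A^2/D)\|w/T\|^2.$$
By C.1, the last term can be absorbed on the left. ∎

### 3.2 Straight Stretches of a Trajectory

**Leapfrog error.** Put $\xi=\epsilon\beta Q$. By C.2, $\xi\sqrt R\le Cc_0$. For $z\in\Omega_3$ and $|t|\le\epsilon$, we have $|r|\le C\sqrt Q$ and $|\nabla U|\le C\sqrt{\beta Q}$. Differentiating the formula for $\Phi_t$ gives
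$$\dot\theta(t)=r(t)+e_1,\qquad\dot r(t)=-\nabla U(\theta(t))+e_2, \tag{4}$$
where $|e_1|\le C\epsilon^2\beta\sqrt Q$ and $|e_2|\le C\epsilon\beta\sqrt Q$. Hence $|dH/dt|\le C\xi$.

It follows that, for $j=1,2$, a trajectory from $\Omega_j$ stays in $\Omega_{j+1}$ for $1/\epsilon$ steps in either direction. Over that time its energy changes by at most $C\xi\le1$. Each step or half step changes $r$ by at most $1$. By volume preservation, every function $\varphi$ satisfies
$$\|\mathbb I_{\Omega_2}\,\varphi\circ\Phi_t\|\le2\|\varphi\|\qquad(|t|\le\epsilon). \tag{5}$$

**Straight windows.** Let $\ell(z)$ be the largest integer $\ell\le1/\epsilon$ for which some vector $v$ of norm $\sqrt D$ satisfies
$$z_i\in\Omega_2\quad\text{and}\quad|r_i-v|\le\sqrt D/4\qquad\text{for all }|i|\le\ell.$$
Set $\ell(z)=0$ if there is none. Then $|\ell(\Phi z)-\ell(z)|\le1$. Within such a window all momenta, including those at half steps, have positive inner products with each other. So no part of the window makes a U-turn.

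From now on, $f$ is a function of $\theta$ with mean zero and $|f|\le1$. Write $f_i=f(\theta_i)$ and
$$\mathcal E=\|f\|^2-\|Pf\|^2,\qquad f^\sharp(z)=\max_{0\le n\le\ell(z)/50}\ \frac1{2n+1}\sum_{|i|\le n}|f_i-f_0|.$$

**Lemma 3.** $\|f^\sharp\|^2\le C\mathcal E$.

*Proof.* Call a block *free* if all its states are in the slice and all its momenta, including half steps, have positive inner products with each other. Free blocks are clean. Define the *cell* of an index to be the largest block containing it whose parent is free, or the singleton if there is none. The cells partition $\mathbb Z$.

Given $\zeta$ and the cell of the selected index $K$, that index is uniform on its cell. This is clear for Algorithm 2. For Algorithm 3, consider a cell with more than one point.

- If the cell does not contain $0$, it can be reached only as part of a newly added half. Selection within that half is uniform.
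- If the cell contains $0$, the move to its sibling is accepted with probability one. So the cell is never selected.

Let $V(\zeta)$ be the absolute difference between $f_0$ and the average of $f$ over the cell of $0$. It vanishes off the slice. For a stationary chain, $\mathcal E=\mathbb E\,\mathrm{Var}(f_K\mid\theta)$. Further conditioning can only reduce this quantity, so $\mathcal E$ is at least the expected variance of $f$ over the cell of $K$. Since $\Psi^K\zeta$ has the same law as $\zeta$, this gives $\mathcal E\ge\int V^2\,d\zeta$.

Suppose $n\ge1$ attains the maximum in $f^\sharp(z)$. Choose $j$ with $4(2n+1)\le2^j<8(2n+1)$. For at least three quarters of the offsets, $[-n,n]$ lies in one block of size $2^j$. Its parent has size less than $48n\le\ell(z)$. The parent therefore exists, by C.3, and lies in the straight window. If also $u<e^{-H(z)-1}$, the parent is free.

In that case $[-n,n]$ lies in one cell, and $|f_i-f_0|\le V(\Psi^i\zeta)+V(\zeta)$ for $|i|\le n$. So $f^\sharp(z)$ is at most twice the maximal function of $V$ along $\Psi$. Integrating over $z$ and these $u,o$, and applying F.5, proves the lemma. ∎

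**Early bends.** Define the set of states with short windows,
$$\mathcal S=\{z:\epsilon\ell(z)<\gamma T(\theta)\}.$$
Call $z$ *rare* if $\big||r|-\sqrt D\big|>\eta\sqrt D$, or if $\mathrm{dist}(\theta\pm\rho r,K_\theta)>3\eta\rho\sqrt D$ for either sign. Let $\mathcal R$ be the set of rare states. By (2) and Gaussian concentration, $\mathcal R$ has probability at most $Ce^{-cD}$ given *any* $\theta$. Hence $\|f\mathbb I_{\mathcal R}\|\le Ce^{-cD}\|f\|$.

There is no such pointwise bound for $\mathcal S$, since a particle placed high on a wall turns at once. But that particle also gains speed, and so passes through rare states.

**Lemma 4.** $\|f\mathbb I_{\mathcal S}\|\le C\big(\sqrt{\mathcal E}+e^{-cD}\|f\|+\sqrt q\big)$.

*Proof.* Take $z\in\Omega_1\cap\mathcal S$ that is not rare, and put $d_i=|r_i-r_0|$. Let $k$ be the smallest $|i|$ with $d_i>\sqrt D/10$. Taking $v=\sqrt D\,r_0/|r_0|$ shows that $\ell(z)\ge\min\{k-1,\lfloor1/\epsilon\rfloor\}$. Since $z\in\mathcal S$, we get $k-1\le\ell(z)$ and $k\epsilon\le2\gamma T=4\gamma\rho$.

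By time reversal, assume $d_k>\sqrt D/10$. All momenta up to index $k$ have norm at most $2\sqrt D$. Also $k\ge\sqrt D/10$ is large.

For any linear path $y_i=y_0+i\epsilon v$, put $a_i=(y_i-\theta_i)\cdot r_i$. The leapfrog formulas give
$$a_{i+1}-a_i=\epsilon(v-r_{i+1/2})\cdot r_{i+1/2}-\frac\epsilon2\sum_{j=i}^{i+1}(y_j-\theta_j)\cdot\nabla U(\theta_j).$$
By convexity, for $1\le s\le k$,
$$\frac{a_s-a_0}\epsilon\ge\sum_{i<s}(v-r_{i+1/2})\cdot r_{i+1/2}+{\sum_{i\le s}}'\big(U(\theta_i)-U(y_i)\big). \tag{6}$$
The sums start at $i=0$, and the prime halves the two end terms. We apply (6) twice.

**Bending forces a gain in speed.** Let $y_i=y$ be the point of $K_\theta$ nearest to $\theta_0+\rho r_0$, so that $v=0$. Energy control gives $U(\theta_i)\ge U(\theta_0)-3D$. Thus (6) yields $a_s\ge a_0-s\epsilon(B+8)D$. Since $|\theta_s-\theta_0|\le2s\epsilon\sqrt D$,
$$(y-\theta_0)\cdot(r_s-r_0)\ge-s\epsilon(B+12)D\ge-\eta\rho D.$$
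Now $|(y-\theta_0)/\rho-r_0|\le3\eta\sqrt D$ and $d_s\le\sqrt D/3$. Hence $r_0\cdot(r_s-r_0)\ge-2\eta D$, or equivalently
$$|r_s|^2-|r_0|^2\ge d_s^2-4\eta D\qquad(1\le s\le k). \tag{7}$$
Taking $s=k$ and using energy control gives $U(\theta_k)\le U(\theta_0)-D/400$.

**The bending starts early.** In this step, the constants do not depend on $\eta$. Let $y_i=\theta_0+(i/k)(\theta_k-\theta_0)$. Then $|v|\le2\sqrt D$ and $U(y_i)\le U(\theta_0)-iD/(400k)$. Also $a_0=0$ and $a_s/\epsilon=\sum_{i<s}(v-r_{i+1/2})\cdot r_s$. So (6) gives
$$\sum_{i<s}(v-r_{i+1/2})\cdot(r_s-r_{i+1/2})+{\sum_{i\le s}}'\big(U(\theta_0)-U(\theta_i)\big)\ge\frac{s^2D}{800k}.$$
We have $|r_s-r_{i+1/2}|\le d_s+d_i+1$ and $U(\theta_0)-U(\theta_i)\le2\sqrt D\,d_i+1$. Therefore
$$sd_s+\sum_{i\le s}d_i+s\ge c\sqrt D\,s^2/k.$$
Summing over $s\le n:=\lfloor k/100\rfloor$ shows that $d_1,\dots,d_n$ have average at least $c\sqrt D$. Each is at most $\sqrt D$. So, for some universal $c_1>0$, at least $c_1n$ of them exceed $c_1\sqrt D$.

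Now fix $\eta=\min\{10^{-3},c_1^2/10\}$. By (7), these indices have $|r_i|>(1+\eta)\sqrt D$, so their states are rare.

Since $n\le\ell(z)/50$, we conclude that
$$|f_0|\le Cf^\sharp(z)+\frac C{2n+1}\sum_{|i|\le n}|f\mathbb I_{\mathcal R}|(z_i).$$
The weight $e^{-H}$ varies by a bounded factor on this window. Apply F.5 to $\Phi$, Lebesgue measure, and the function $e^{-H/2}f\mathbb I_{\mathcal R}$. This bounds the norm of the last term by $C\|f\mathbb I_{\mathcal R}\|$.

Rare states contribute at most $\|f\mathbb I_{\mathcal R}\|$, and states outside $\Omega_1$ at most $\sqrt q$. Lemma 3 completes the proof. ∎

### 3.3 From Trajectories to Mixing

Put $f^*=f^\sharp+|f|\mathbb I_{\mathcal S}$. Lemmas 3 and 4 give
$$\|f^*\|\le C\big(\sqrt{\mathcal E}+e^{-cD}\|f\|+\sqrt q\big). \tag{8}$$
We now bound $\|f\|$ in terms of $\|f^*\|$ by duality.

**The test function.** Let $\mathcal G=-\Delta+\nabla U\cdot\nabla$, and take $g\in C_c^\infty$ with $\|\mathcal Gg\|\le1$. By F.4, $\|\nabla^2g\|\le1$ in Frobenius norm, and $\|\nabla g\|\le\sqrt R$. Define
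$$\psi=r\cdot\nabla g,\qquad\dot\psi=r\cdot\nabla^2g\,r-\nabla U\cdot\nabla g.$$
Then $\mathbb E[\dot\psi\mid\theta]=-\mathcal Gg$ and $\|\dot\psi\|^2=\|\mathcal Gg\|^2+2\|\nabla^2g\|^2\le3$. Applying Lemma 2 to each $\partial_ig$ gives
$$\|\mathbb I_{\Omega_2}\psi/T\|\le CA. \tag{9}$$

**Single steps.** Suppose $z\in\Omega_2$. If $\ell(z)\ge50$, then $|f_1-f_0|\le3f^\sharp(z)$. Otherwise both $z$ and $\Phi z$ lie in $\mathcal S$, by (1). With (5), this gives
$$d:=\|f_1-f_0\|\le C(\|f^*\|+\sqrt q).$$

To handle fractional steps, let $\tilde f(\theta)=\mathbb E[f_1\mid\theta]$. Differentiating the Gaussian density of $\theta_1$ gives
$$\nabla\tilde f=\epsilon^{-1}\big(I-\tfrac{\epsilon^2}2\nabla^2U\big)\,\mathbb E[(f_1-f_0)\,r\mid\theta].$$
So $\|f-\tilde f\|\le d$ and $\epsilon\|\nabla\tilde f\|\le d$. Integrate $\nabla\tilde f\cdot\dot\theta$ along a step, using (4), (5), and $\|r\cdot\nabla\tilde f\|=\|\nabla\tilde f\|$. We obtain
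$$\|\mathbb I_{\Omega_2}(f(\theta(t))-f_0)\|\le Cd\qquad(0\le t\le\epsilon). \tag{10}$$

**Discretizing the derivative.** The image of $\mathbb I_{\Omega_2}\mu$ under $\Phi_t$ has density at most $2$ relative to $\mu$. On $\Omega_1$ this density is within $C\xi$ of $1$. Together with (10), this gives
$$\Big|\langle f,\mathcal Gg\rangle+\mathbb E\big[\mathbb I_{\Omega_2}f\,(\dot\psi\circ\Phi_t)\big]\Big|\le C\big(\xi\|f\|+\sqrt q+d\big).$$
Let $\partial\psi=(\psi\circ\Phi-\psi)/\epsilon$. By (4) and (5), $\partial\psi$ differs on $\Omega_2$ from the average of $\dot\psi\circ\Phi_t$ over $t\in[0,\epsilon]$ by at most $C\xi\sqrt R$ in norm. Hence $\|\mathbb I_{\Omega_2}\partial\psi\|\le C$, and
$$|\langle f,\mathcal Gg\rangle|\le\big|\mathbb E[\mathbb I_{\Omega_2}f\,\partial\psi]\big|+C\big(\xi\sqrt R\,\|f\|+\sqrt q+\|f^*\|\big). \tag{11}$$

**Smoothing along the trajectory.** Let $\phi$ be $0$ below $\frac14$, $1$ above $\frac12$, and linear in between. With $n=\lfloor\ell(z)/100\rfloor$, define
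$$F(z)=\phi\Big(\frac{\epsilon\ell(z)}{\gamma T(\theta)}\Big)\sum_{|i|<n}\frac{n-|i|}{n^2}\,f_i.$$
Where the cutoff is nonzero, $z\in\Omega_2$ and $n$ is large by (1), so the triangular weights sum to one. Thus $|f-F|\le Cf^*$. We also claim that
$$|F\circ\Phi^{-1}-F|\le C(\epsilon/T)\,f^*\,\mathbb I_{\Omega_2}. \tag{12}$$

To check this, suppose the cutoff is nonzero at $z$ or at $\Phi^{-1}z$. Then both states lie in $\Omega_2$, and $n\ge cT/\epsilon$. Between them, $\ell$ and $n$ change by at most $1$, and $T$ changes by at most $2\epsilon/\eta$.

- The two sets of triangular weights differ by $O(n^{-2})$ on $|i|\le n+2$, and both sum to one. So the two averages differ by at most $Cf^\sharp(z)/n$.
- The cutoff changes by at most $C\epsilon/T$, and changes only if $z\in\mathcal S$. It multiplies an average of size at most $|f_0|+Cf^\sharp(z)$.

These two bounds prove (12).

Replacing $\mathbb I_{\Omega_2}f$ by $F$ in (11) costs $C\|f^*\|$. Volume preservation gives
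$$\mathbb E[F\,\partial\psi]=\frac1\epsilon\,\mathbb E\Big[\big((F\circ\Phi^{-1})\,e^{H-H\circ\Phi^{-1}}-F\big)\,\psi\Big].$$
The exponential is $1+O(\epsilon\xi)$ wherever $F\circ\Phi^{-1}\neq0$. By (9) and (12),
$$|\mathbb E[F\,\partial\psi]|\le CA\|f^*\|+C\xi\sqrt R\,(\|f\|+\|f^*\|).$$

**Proof of Theorem 1.** Insert the last bound in (11) and take the supremum over $g$. By F.4, the left side becomes $\|f\|$. Then (8) gives
$$\|f\|\le CA\big(\sqrt{\mathcal E}+\sqrt q\big)+C\big(Ae^{-cD}+\xi\sqrt R\big)\|f\|.$$
By C.1 and C.2, the last coefficient is at most $1/2$. Therefore
$$\|Pf\|^2\le(1-c/A^2)\|f\|^2+q.$$
The kernel $P$ preserves the conditions $\mathbb Ef=0$ and $|f|\le1$. Iterating gives $\|P^mf\|^2\le e^{-cm/A^2}+CA^2q$.

Finally, take $f=(d\nu/dp-1)/M$. By reversibility, $\chi^2(\nu P^m\|p)=M^2\|P^mf\|^2$. Since $q\le e^{-10(D+\Lambda)}$ and $A^2\le D$, this is at most $\delta^2$ once $m\ge CA^2\Lambda$. ∎

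## 4. A Worst-Case Target

The next result shows that the factor $(\Lambda/D)^2$ in Theorem 1 cannot be removed.

**Theorem 2.** *Let $D\ge C$, $CD\le\Lambda\le e^{cD}$, and $\epsilon\le cD/\Lambda$. There are a whitened smooth log-concave target with $\beta\le C\Lambda^2/D$ and a distribution $\nu\le e^\Lambda p$ such that, for every depth limit,*
$$\chi^2(\nu P^m\,\|\,p)\ge1\qquad\text{for all }m\le c\Lambda^3/D^2.$$

The allowed step sizes include those of C.2. So, for fixed $\delta$ and $CD\le\log M\le cD^{3/2}$, the worst-case $\chi^2$ mixing time over whitened targets has exact order $(\log M)^3/D^2$.

*Proof.* Let $\omega_0=c_2\Lambda/D$, with $c_2$ a small constant. The hypotheses let us assume that $\omega_0$ is large and $\epsilon\omega_0$ is small. Define $\alpha(\omega)=2\arcsin(\epsilon\omega/2)$. We have $\alpha(3\omega_0)\ge3\alpha(\omega_0)$, and consecutive numbers of the form $2^j-1$ have ratio at most $3$. So there are $\omega\in[\omega_0,3\omega_0]$ and $j\ge1$ with $(2^j-1)\alpha(\omega)=3\pi/2$.

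**The target.** Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{D-1}$. Up to a normalizing constant, let
$$U(x,y)=U_1(x)+\tfrac12|y|^2+\varphi\big(G(y)+x-x_0\big),\qquad x_0=11\omega D.$$
The three functions are smooth and convex, and are chosen as follows.

- $U_1$ is fixed, even, and affine for large $|x|$, and $e^{-U_1}$ is a density of variance one.
- $\varphi$ is fixed, vanishes on $(-\infty,0]$, and has slope one on $[1,\infty)$.
- $G$ is radial and equals $(\omega^2-1)|y|^2/2$ for $|y|\le4\sqrt D/\omega$. It satisfies $|\nabla G|\le5\omega\sqrt D$ and $\nabla^2G\preceq\omega^2I$.

Then $U$ is convex, with $\beta\le C\omega^2D$. The last term of $U$ is nonnegative, and it vanishes on $\{x\le D,\ |y|\le2\sqrt D\}$. This set has probability $1-O(e^{-cD})$ under the isotropic product distribution defined by the first two terms. By Cauchy–Schwarz and bounded fourth moments, $\Sigma$ is $O(e^{-cD})$-close to $I$ in operator norm. So $p$ is whitened.

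For $x\ge x_0+1$ and $|y|\le4\sqrt D/\omega$, the potential is an affine function of $x$ with constant-order slope, plus $\omega^2|y|^2/2$. Outside this ball, its radial slope in $y$ is at least $4\omega\sqrt D$. Thus, given $x\ge x_0+1$, the law of $y$ is $O(e^{-cD})$-close to $\mathcal N(0,\omega^{-2}I)$ in total variation.

Let $f=(1-|x-x_0-D|)_+$. The quantities $\mathbb Ef$, $\|f\|^2$, and $p(f>0)$ are comparable, and equal $\exp\{-\Theta(\omega D)\}$. Put $M_0=1/\mathbb Ef$ and $\nu=M_0fp$. For small $c_2$, we have $c\Lambda\le\log M_0\le\Lambda$.

**Trajectories stop early.** Start from $p$ conditioned on $f>0$. Write the momentum as $(r_x,r_y)$, and let $\tilde r=r_y/\sqrt{1-\epsilon^2\omega^2/4}$. With probability $1-O(e^{-cD})$, we have $|r_x|\le\sqrt D/4$, and the Gram matrix of $(\omega y,\tilde r)$ is within $D/10$ of $D$ times the identity in operator norm.

In the quadratic region, each leapfrog step rotates the pair $(\omega y,\tilde r)$ through the angle $\alpha(\omega)$. The Gram bound is preserved. The trajectory therefore stays in that region for all $|i|<2^j$.

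On any block $[i,k]$ of size $2^j$ containing $0$, we have $\omega y_k=-\tilde r_i$. Hence
$$(y_k-y_i)\cdot r_{y,i}\le-D/(2\omega).$$
The block lasts at most $5/\omega$ units of time. So the $x$ coordinate contributes at most $(5/\omega)(|r_x|+C)^2<D/(2\omega)$ to the same inner product. The block therefore makes a U-turn, and the iteration changes $x$ by at most $C(|r_x|+1)/\omega$.

**Slow convergence.** Since $f$ is $1$-Lipschitz and bounded, reversibility gives
$$\langle f,(I-P)f\rangle\le C\,p(f>0)\,(\omega^{-2}+e^{-cD})\le C\omega^{-2}\|f\|^2.$$
Apply Jensen's inequality to the spectral measure of $f$:
$$1+\chi^2(\nu P^m\|p)=M_0^2\|P^mf\|^2\ge cM_0\,(1-C\omega^{-2})^{2m}.$$
The right side is at least $2$ for $m\le c\,\omega^2\log M_0$. This range has order $\Lambda^3/D^2$. ∎

## 5. Discussion

We have shown that, once the covariance is known, the U-turn rule recovers from a cold start in a number of iterations polylogarithmic in the curvature. Corners and walls shorten trajectories, but the Hardy inequality and Lemma 4 show that the chain still leaves them quickly. Long, thin tails attain the worst case. The proof of Theorem 2 also shows that whitening cannot give NUTS a dimension-free spectral gap: taking $\omega=e^{cD}$ makes the gap exponentially small.

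Several ingredients come from earlier work. The test function $r\cdot\nabla g$ is a standard tool of hypocoercivity (Cao, Lu and Wang, 2023; Lu and Wang, 2022; Eberle and Lörler, 2024). Inequality (6) is a discrete virial inequality; related inequalities underlie the Hamiltonian optimization method of Wang et al. (2026). Exchanging one noise distribution for another through entropy follows Bobkov and Madiman (2012). The partition in Lemma 2 is the IMS localization of spectral theory, and the final iteration is a weak Poincaré argument (Andrieu et al., 2022). The stopping mechanism in Section 4 is the one Oberdörster (2025) found for two-scale Gaussians; here it is placed in a tail where the covariance cannot detect it. The closest analogue of Theorem 1 for another sampler is the analysis of hit-and-run from a corner by Lovász and Vempala (2006).

The results have limits. Theorem 1 counts iterations, and its step size is conservative. With the smallest depth limit allowed by C.3 and the largest step allowed by C.2, an iteration costs $O(\beta\sigma^2A^2D)$ gradients. We do not claim a better gradient complexity than other log-concave samplers. The lower bound is proved in $\chi^2$ distance, not total variation. We treat the slice versions of NUTS with a fixed step size and mass matrix. Finally, Theorem 1 does not cover small dimensions or $\Lambda\gg D^{3/2}$. The latter restriction comes from the absorption step in Lemma 2.

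## Appendix A. Published Facts

**F.1 (Slicing).** Every log-concave random vector $X$ in $\mathbb R^D$ with invertible covariance $\Sigma$ satisfies $h(X)\ge\frac12\log\det\Sigma-CD$ (Klartag and Lehec, 2024, equation (6), building on a bound of Guan).

**F.2 (HWI).** Let $U$ be convex, and let $\nu,\nu'$ have finite second moments, with $d\nu/dp$ Lipschitz. Then
$$\mathrm{KL}(\nu\|p)\le\mathrm{KL}(\nu'\|p)+W_2(\nu,\nu')\sqrt{I(\nu\|p)},$$
where $I(\nu\|p)=\int|\nabla\log(d\nu/dp)|^2d\nu$ (Otto and Villani, 2000; Villani, 2009, Corollary 20.13).

**F.3 (de Bruijn and Tweedie).** If $X$ has finite second moment and $Y=X+\tau Z$, then $\tau\frac d{d\tau}h(Y)=\tau^{-2}\,\mathbb E|Y-\mathbb E[X\mid Y]|^2$ (Stam, 1959; Efron, 2011).

**F.4 (Bochner).** For $g\in C_c^\infty$, we have $\|\mathcal Gg\|^2=\|\nabla^2g\|^2+\mathbb E[\nabla g\cdot\nabla^2U\,\nabla g]$ and $\|\nabla g\|^2\le C_P\|\mathcal Gg\|^2$. The functions $\mathcal Gg$ are dense among mean-zero functions in $L^2(p)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004).

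**F.5 (Maximal inequality).** If $\Psi$ is an invertible measure-preserving map of a $\sigma$-finite space, then $\varphi\mapsto\sup_{n\ge0}(2n+1)^{-1}\sum_{|i|\le n}|\varphi\circ\Psi^i|$ is bounded on $L^2$ by a universal constant (Calderón, 1968).

**F.6 (Tails).** For centered $p$, we have $p\big(|\theta|\ge\sqrt{C_P}(\sqrt D+s)\big)\le3e^{-s}$ (Bakry, Gentil and Ledoux, 2014, Section 4.4). If $\theta^*$ is a mode, integrating the convexity bound $U((\theta+\theta^*)/2)\le(U(\theta)+\min U)/2$ gives $\mathbb Ee^{(U-\min U)/2}\le2^D$. Hence $\mathbb EU\le\min U+2D$ and $\mathbb Ee^{(H-\min H)/2}\le2^{3D/2}$.
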